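\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]

\begin{document}

\title{The efficiency frontier of rigid tariffs for distributed electricity generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
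\maketitle

\begin{abstract}
In the McKean-Vlasov model of distributed generation of A\"id, Basei and Pham, a price is Pareto optimal if it leads the consumer and the firm to the investments of the social planner. These authors obtain the agreement for long-run means and leave the exact problem open. We determine how closely exact agreement can be approached, under their convexity conditions, with a nonzero initial solar capacity and no sign constraint on prices. The welfare loss of their weather-independent prices is bounded away from zero. Suppose instead that a tariff may react to the weather at stopping times, with discounted mean frequency at most $n\ge1$, must be published $\tau\le1$ in advance, and must stay within squared distance $v$ of marginal cost. If $v$ exceeds a constant multiple of $\tau+1/n$, which is its smallest feasible order, the least loss is
\[
\tau^3+\frac{\tau}{n^2}+\frac1{n^4v}
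\]
up to constant factors. With deterministic revision dates, no notice and no bound on the distance, the least loss is equivalent to a multiple of $n^{-3}$ as $n\to\infty$, and we identify the constant. It is attained asymptotically by recovering one half of the amount by which past weather shocks were mispriced.
\end{abstract}

\noindent{\bf JEL Classification}: L94, L51, C61, D61, Q42.

\smallskip
\noindent{\bf MSC Classification}: 91B24, 93E20, 49N10.

\smallskip
\noindent{\bf Key words}: distributed generation, Pareto efficiency, tariff revision, lower bounds, McKean-Vlasov.

\section{Introduction}

This paper measures the welfare that is lost when investment in solar panels is steered by a tariff that cannot follow the weather continuously. We work in the model of A\"id, Basei and Pham (2020) \cite{ABP}, where a consumer builds intermittent capacity and dislikes its variance, and a firm builds dispatchable capacity to serve the rest of her demand. Their price stands for a retail tariff announced in advance, and so they take it independent of the weather. They ask whether some price makes both players follow the social planner at all times \cite[Section 4.1]{ABP}. They leave this question open, and characterise the prices for which the long-run mean capacities agree.

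Actual tariffs are neither blind to the weather nor equal to a real-time price. They are revised from time to time, with some notice, and by limited amounts. We ask how far the asymptotic efficiency of \cite{ABP} can be improved towards exact efficiency under these three restrictions.

Efficient electricity pricing at marginal cost goes back to Boiteux (1960) \cite{Boiteux}. Our benchmark price is an instance of this principle, and we claim no novelty for it. The cost of departing from marginal cost is studied by Borenstein and Holland (2005) \cite{BH} for flat rates, and by Jacobsen et al.~(2020) \cite{JKSB}, who express it through mean squared pricing errors. Mu\~noz-\'Alvarez et al.~(2017) \cite{MGT} analyse tariffs fixed ex ante in the presence of distributed resources. The adapted approximation of an It\^o process with few interventions is treated by Fukasawa (2011) \cite{Fukasawa} and Cai et al.~(2017) \cite{CRT}. There the error is measured at each instant, and stopping times improve on deterministic dates only by a constant factor. An investor, however, reacts to the expected sum of all future pricing errors, and this changes both the rates and the role of randomness.

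Two ideas behind our constructions are known. Pizer and Prest (2016) \cite{PP} show that the anticipation of a policy update can offset the information lag of a regulator. The use of rare and large payments as incentives goes back to Becker (1968) \cite{Becker}, and Varas et al.~(2020) \cite{VMS} compare random and periodic inspections in a dynamic model. To our knowledge, neither the lower bounds nor the rates below have been obtained before. They hold under assumption \eqref{H}, for square-integrable prices of either sign.

Our first contribution concerns deterministic information lags (Theorem \ref{thm:lag}). For small lags, the least loss is cubic in the lag, and we compute its leading constant. An asymptotically optimal tariff posts a forecast of marginal cost and later recovers half of the mispricing caused by each shock. Recovering none of it, or all of it, multiplies the leading term by four. It follows that the loss of weather-independent prices is bounded away from zero, so the question of \cite{ABP} has a negative answer even in an approximate sense. It also follows that the best calendar with $n$ revisions per unit of time loses asymptotically a multiple of $n^{-3}$.

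Our second and main contribution concerns arbitrary revision dates (Theorem \ref{thm:frontier}). We prove that every tariff with frequency at most $n\ge1$, notice $\tau\le1$ and squared distance at most $v$ to marginal cost loses at least a constant times
\[
\tau^3+\frac{\tau}{n^2}+\frac1{n^4v}.
\]
Piecewise constant tariffs with short, randomly timed spikes match this bound once $v$ exceeds its smallest feasible value by a constant factor. In particular, for $\tau=0$ and fixed $v$, random dates improve the rate from $n^{-3}$ to $n^{-4}$, and no further.

Section \ref{sec:model} recalls the model and defines tariffs. Section \ref{sec:loss} relates the welfare loss to the pricing error. Section \ref{sec:best} contains the two theorems, and Section \ref{sec:conclu} concludes. The longer proofs are in the Appendix.

\section{Model and classes of tariffs}\label{sec:model}

Let $(W,W^0)$ be a two-dimensional Brownian motion for a filtration $\F=(\Fc_t)_{t\ge0}$ with the usual conditions. The component $W$ is the weather, and $W^0$ carries the other market factors. Their augmented natural filtrations are $\F^W$ and $\F^0$. We set $\Gc_t=\Fc_t\vee\Fc^0_\infty$ and note that $W$ is also a Brownian motion for $(\Gc_t)$. For measurable processes, adapted or not, we write
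\[
\la f,g\ra=\E\int_0^\infty e^{-\rho t}f_tg_t\,dt,\qquad \|f\|^2=\la f,f\ra .
\]
The Hilbert space of $\F$-progressive processes with finite norm is denoted by $\HH$.

The installation rates $\alpha,\nu\in\HH$ of the consumer and the firm produce the capacities
\[
dX^\alpha_t=b\alpha_t\,dt+\sigma X^\alpha_t\,dW_t,\quad X_0^\alpha=x_0,\qquad dQ^\nu_t=\nu_t\,dt,\quad Q^\nu_0=q_0 .
\]
A \emph{price} is any $P\in\HH$, and the players take it as given. The prices of \cite{ABP} are the $\F^0$-adapted ones. The costs of the consumer and of the firm are
\begin{align*}
J_1(\alpha;P)&=U(\alpha)+(1+\theta)\la P,D-X^\alpha\ra,\\
J_2(\nu;\alpha,P)&=h\|\nu\|^2+\la 1,\ell(X^\alpha,Q^\nu)\ra-\la P,D-X^\alpha\ra,
\end{align*}
where
\begin{align*}
U(\alpha)&=\la c,\alpha\ra+\gamma\|\alpha\|^2+\eta\|X^\alpha-\E[X^\alpha]\|^2,\\
\ell(x,q)&=\lambda(D-x-q)^2+\frac{\pi_0x+\pi_1q}{D}(D-x).
\end{align*}
Here $D$ is the demand, $\theta$ the transmission charge, $\eta$ the variance penalty, $\lambda$ the imbalance penalty, and $\pi_0,\pi_1$ define the carbon tax. We take $b,\sigma,\gamma,h,\lambda,D>0$ and $c,\theta,\eta,\pi_0,\pi_1\ge0$, and we assume throughout that
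\begin{equation}\label{H}
\rho>\sigma^2,\qquad \lambda D>\pi_0,\qquad 4\lambda D(\pi_1-\pi_0)\ge\pi_1^2,\qquad x_0\ne0 .
\end{equation}
The first three conditions are those of \cite[Section 3.3]{ABP}, with equality allowed in the third so as to cover a zero carbon tax. The third one says that $\ell$ is convex. The condition on $x_0$ serves only to ensure that the process $X^\circ$ of Section \ref{sec:loss} is not identically zero.

Given $P$, let $\hat\alpha$ minimise $J_1(\cdot;P)$ and let $\hat\nu$ minimise $J_2(\cdot;\hat\alpha,P)$. The social planner minimises $J=J_1+J_2$ over $(\alpha,\nu)$. All these functionals are continuous, quadratic and strongly convex, so that their minimisers exist and are unique.

\begin{Definition}
The welfare loss of a price $P$ is
\[
L(P)=J(\hat\alpha,\hat\nu;P)-\min_{\alpha,\nu\in\HH}J(\alpha,\nu;P).
\]
\end{Definition}

Thus $L(P)=0$ if and only if $P$ is a Pareto optimum in the sense of \cite{ABP}. As in that paper, the planner faces the same price as the players. When $\theta=0$, the planner's value does not depend on $P$, and $L$ is the usual deadweight loss.

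\begin{Definition}\label{def:tariff}
A tariff is a price $P$ together with stopping times $0<T_1\le T_2\le\dots\le\infty$, called revision dates, that have the following property. For each $t\ge0$ there is a $\mathcal B(\R_+)\otimes\Gc_t$-measurable schedule $P^{(t)}$ such that $P_s=P^{(t)}_s$ whenever $s\ge t$ and $(t,s]$ contains no revision date. The frequency of the tariff is
\[
N(P)=\rho\,\E\sum_{i\ge1}e^{-\rho T_i}.
\]
The tariff has notice $\tau$ if $P_t$ is $\Fc_{(t-\tau)^+}$-measurable for all $t$.
\end{Definition}

Between revisions, the price may follow any time-of-use schedule and may react to $W^0$, but it ignores new weather. The prices of \cite{ABP} are tariffs of frequency zero. A right-continuous piecewise constant price is a tariff, with its jump times as revision dates. Revisions at the multiples of $\Delta$ give $N(P)\le1/\Delta$.

The letter $C$ denotes positive constants that depend only on the parameters of the model and may change from line to line. The symbol $O(x)$ denotes a number, or a process, whose modulus or norm is at most $Cx$.

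\section{Welfare loss of a price}\label{sec:loss}

\subsection{Discounted expected prices}

Define on $\HH$ the operators $(Iu)_t=\int_0^tu_s\,ds$ and $(\Sigma x)_t=\sigma\int_0^tx_s\,dW_s$. Minkowski's inequality gives $\|I\|\le2/\rho$, and the It\^o isometry gives $\|\Sigma\|=\sigma/\sqrt\rho<1$. Hence $S=(1-\Sigma)^{-1}I$ is bounded. With $\Ec_t=\exp(\sigma W_t-\sigma^2t/2)$ we have
\[
(Su)_t=\Ec_t\int_0^t\Ec_s^{-1}u_s\,ds,\qquad X^\alpha=x_0\Ec+bS\alpha .
\]
For $s\ge t$ and $\xi\in L^2(\Fc_s)$, let $\tE_t[\xi]=\E[\Ec_s\xi\,|\,\Fc_t]/\Ec_t$. This forecast weights each scenario by solar output. It is the conditional expectation for the measure under which $\tilde W_t=W_t-\sigma t$ is a Brownian motion. By Fubini's theorem,
\begin{equation}\label{Sstar}
(S^*p)_t=\int_t^\infty e^{-\rho(s-t)}\tE_t[p_s]\,ds .
\end{equation}
The Cauchy--Schwarz inequality and a change of variable give
\begin{equation}\label{shift}
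\E\big|\tE_t[\xi]\big|^2\le e^{\sigma^2(s-t)}\E[\xi^2],\qquad \|f_{\cdot+a}\|\le e^{\rho a/2}\|f\|\quad(a\ge0).
\end{equation}
Since $\sigma^2<\rho$, Minkowski's inequality then yields
\begin{equation}\label{trunc}
\Big\|\int_\cdot^{\cdot+\delta}e^{-\rho(s-\cdot)}\,\tE_\cdot\big[|p_s|\big]\,ds\Big\|\le\delta\|p\|,\qquad p\in\HH,\ \delta>0 .
\end{equation}

\subsection{The marginal-cost benchmark}

Let $(\alpha^\circ,\nu^\circ)$, with capacities $(X^\circ,Q^\circ)$, be the unique minimiser of
\begin{equation}\label{aux}
U(\alpha)+(1+\theta)\big(h\|\nu\|^2+\la1,\ell(X^\alpha,Q^\nu)\ra\big).
\end{equation}
This pair is $\F^W$-adapted. Indeed, conditioning the controls on $\Fc^W_\infty$ keeps them adapted, conditions the capacities in the same way, and does not increase \eqref{aux}, by Jensen's inequality. The \emph{marginal cost} is
\[
P^\circ=-\partial_x\ell(X^\circ,Q^\circ)=2\lambda(D-X^\circ-Q^\circ)+\frac{2\pi_0X^\circ+\pi_1Q^\circ}{D}-\pi_0 .
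\]
It satisfies, for some $\mu\in\HH$,
\begin{equation}\label{dP}
dP^\circ_t=\mu_t\,dt+\beta_t\,dW_t,\qquad \beta=-2\sigma\Big(\lambda-\frac{\pi_0}D\Big)X^\circ .
\end{equation}
The function $V(t)=\E[\beta_t^2]$ is continuous, and $0<\|\beta\|<\infty$ by \eqref{H}. If $r:\R_+\to\R_+$ is measurable and $|r(t)-t|\le\delta\le8$, the Cauchy--Schwarz inequality and the It\^o isometry give
\begin{equation}\label{window}
\Big\|\int_{r(\cdot)}^{\cdot}f_s\,ds\Big\|\le C\delta\|f\|,\qquad \|P^\circ-P^\circ_{r(\cdot)}\|\le C\sqrt\delta .
\end{equation}
We call $\|P-P^\circ\|^2$ the \emph{distortion} of $P$.

\begin{Proposition}\label{prop:loss}
Let $P$ be a price, $p=P-P^\circ$ and $y=S^*p$. Then
\begin{gather}
C^{-1}\|y\|^2\le L(P)\le C\|y\|^2,\label{La}\\
\Big|L(P)-\frac{b^2}{4\gamma}\|y\|^2\Big|\le C\|y\|\,\|Iy\|,\label{Lb}\\
L(P)\ge b\la p,Su\ra-\gamma\|u\|^2-\eta b^2\|Su\|^2\qquad\text{for all }u\in\HH .\label{Lc}
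\end{gather}
\end{Proposition}

\begin{proof}
For $X\in\HH$ let $F(X)=\min_\nu\{h\|\nu\|^2+\la1,\ell(X,Q^\nu)\ra\}$. The minimiser is a continuous affine function of $X$. Thus $F$ is a continuous convex quadratic functional, whose gradient is $\partial_x\ell(X,Q^\nu)$ at the minimiser. In particular $\nabla F(X^\circ)=-P^\circ$. The Hessians of $U$ and of $\alpha\mapsto F(X^\alpha)$ are
\[
A=2\gamma+2\eta b^2S^*\Pi S,\qquad B=b^2S^*(\nabla^2F)S\ge0,
\]
where $\Pi x=x-\E[x]$ is an orthogonal projection. Put $A_\theta=A+(1+\theta)B$.

The first-order conditions for the consumer and for \eqref{aux} are $\nabla U(\hat\alpha)=(1+\theta)bS^*P$ and $\nabla U(\alpha^\circ)=(1+\theta)bS^*P^\circ$. Hence $\hat\alpha-\alpha^\circ=(1+\theta)bA^{-1}y$. For a given $\alpha$, the firm and the planner choose the same $\nu$. Therefore $L(P)$ is the excess at $\hat\alpha$, over its minimum, of
\[
\alpha\mapsto U(\alpha)+F(X^\alpha)+\theta\la P,D-X^\alpha\ra .
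\]
This functional has Hessian $A+B$, and its gradient at $\hat\alpha$ is
\[
bS^*\big(P+\nabla F(X^{\hat\alpha})\big)=by+B(\hat\alpha-\alpha^\circ)=bA_\theta A^{-1}y .
\]
We obtain
\[
L(P)=\frac{b^2}2\la y,\mathcal Ty\ra,\qquad \mathcal T=A^{-1}A_\theta(A+B)^{-1}A_\theta A^{-1}.
\]
From $A\le A+B\le A_\theta$ we get $\mathcal T\ge A^{-1}A_\theta A^{-1}\ge A^{-1}$. As $\mathcal T$ and $A$ are bounded, this proves \eqref{La}. It also gives $L(P)\ge b\la y,u\ra-\frac12\la u,Au\ra$ for all $u$, which implies \eqref{Lc}.

Finally, each of $A$, $A+B$, $A_\theta$ has the form $2\gamma+RI$ with $R$ bounded. Such a form passes to inverses, since for instance $A^{-1}=(1-A^{-1}RI)/(2\gamma)$, and to products, with the scalar terms inverted or multiplied. Thus $\mathcal T=1/(2\gamma)+R'I$ with $R'$ bounded, and \eqref{Lb} follows.
\end{proof}

\noindent{\bf Interpretation and comments.} The variable $y_t$ is the error that the tariff causes in the value of one unit of solar capacity at time $t$. By \eqref{La}, welfare depends on the pricing error only through this value. A price can therefore be far from marginal cost at every instant and still be nearly efficient, provided that its errors are expected to cancel.

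\section{Looking for the best tariff}\label{sec:best}

\subsection{Deterministic revision dates}

Let $0<\delta\le1$ and let $r$ be a nondecreasing function with $(t-\delta)^+\le r(t)\le t$. We denote by $\Pc_r$ the set of prices such that $P_t$ is $\Gc_{r(t)}$-measurable for all $t$. A weather shock at time $s$ can enter these prices after the lag
\[
d(s)=\inf\{t:r(t)>s\}-s\in[0,\delta].
\]
We set
\[
\Theta_r=\int_0^\infty e^{-\rho s}d(s)^3V(s)\,ds
\]
and, for $\chi\in[0,1]$,
\begin{equation}\label{trueup}
P^\chi_t=\tE_{r(t)}[P^\circ_t]+\chi\int_0^t\frac{d(s)}{\delta^2}\,\mathbf 1_{\{0<t-s-d(s)\le\delta^2\}}\,\beta_s\,d\tilde W_s .
\end{equation}
The integrand vanishes for $s\ge r(t)$, so that $P^\chi_t$ is $\Fc_{r(t)}$-measurable. The next result is proved in Appendix \ref{app:lag}.

\begin{Theorem}\label{thm:lag}
Let \eqref{H} hold. Uniformly in $\delta$, $r$ and $\chi$ as above,
\begin{align}
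\inf_{P\in\Pc_r}L(P)&=\frac{b^2}{48\gamma}\,\Theta_r+O(\delta^{7/2}),\label{cubic}\\
L(P^\chi)&=\big(1+3(2\chi-1)^2\big)\frac{b^2}{48\gamma}\,\Theta_r+O(\delta^{7/2}).\label{chi}
\end{align}
\end{Theorem}

\begin{Corollary}\label{cor:cal}
Let \eqref{H} hold.
\begin{itemize}
\item[(i)] The infimum of $L$ over the $\F^0$-adapted prices is positive.
\item[(ii)] For $r(t)=(\Delta\lfloor t/\Delta\rfloor-\tau)^+$, that is, for period $\Delta>0$ and notice $\tau\ge0$,
\[
\inf_{P\in\Pc_r}L(P)\sim\frac{b^2\|\beta\|^2}{192\gamma}\,\frac{(\tau+\Delta)^4-\tau^4}{\Delta}\qquad\text{as }\tau+\Delta\to0 .
\]
\item[(iii)] Let $\mathcal L^{cal}(n)$ be the infimum of $L$ over the tariffs with deterministic revision dates and $N(P)\le n$. Then
\[
\lim_{n\to\infty}n^3\mathcal L^{cal}(n)=\frac{b^2\rho^3}{192\gamma}\Big(\int_0^\infty e^{-\rho t}V(t)^{1/4}dt\Big)^4 .
\]
\end{itemize}
\end{Corollary}

\begin{proof}
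(i) These prices belong to every $\Pc_r$. For $r(t)=(t-\delta)^+$ we have $\Theta_r=\delta^3\|\beta\|^2$, and \eqref{cubic} is positive when $\delta$ is small.

(ii) Take $\delta=\tau+\Delta$. The function $d$ is $\Delta$-periodic, and the mean of $d^3$ is $(\delta^4-\tau^4)/(4\Delta)\ge\delta^3/4$. Replacing $e^{-\rho s}V(s)$ by its average on each period changes $\Theta_r$ by $o(\delta^3)$, and the claim follows.

(iii) Let $\Lambda=\int_0^\infty e^{-\rho t}V(t)^{1/4}dt$. A tariff with dates $0=t_0<t_1<\dots$ belongs to $\Pc_r$, where $r(t)=t_i$ and $d(t)=t_{i+1}-t$ on $[t_i,t_{i+1})$. Conversely, $P^{1/2}$ is a tariff with these dates.

For the lower bound, fix $\eps>0$ and add the multiples of $\delta=1/(\eps n)$ to the dates. The frequency is then at most $(1+\eps)n$. If $V_i$ is the minimum of $V$ on $[t_i,t_{i+1}]$, H\"older's inequality gives
\[
\sum_i(t_{i+1}-t_i)e^{-\rho t_{i+1}}V_i^{1/4}\le(4\Theta_r)^{1/4}\Big(\frac{(1+\eps)n}{\rho}\Big)^{3/4}.
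\]
By Fatou's lemma, the lower limit of the left side as $n\to\infty$ is at least $\Lambda$. We apply \eqref{cubic}, whose error is $o(n^{-3})$, and let $\eps\to0$.

For the upper bound, let $\psi$ be continuous, bounded and bounded away from zero, with $\rho\int_0^\infty e^{-\rho t}\psi\,dt=1$. The dates defined by $n\int_0^{t_i}\psi\,dt=i$ have frequency at most $n$ and mesh at most $1/(n\inf\psi)$. By convergence of Riemann sums on compact sets, and since $nd$ is bounded,
\[
n^3\Theta_r\to\frac14\int_0^\infty e^{-\rho t}V\psi^{-3}dt .
\]
Take $\psi$ proportional to $V^{1/4}$ truncated to $[\eps,1/\eps]$. As $\eps\to0$, the limit tends to $\rho^3\Lambda^4/4$ by dominated convergence, and we conclude by \eqref{chi}.
\end{proof}

\noindent{\bf Interpretation and comments.} Suppose that a shock raises marginal cost by one unit while the price is frozen for a time $d$. Energy is then underpriced by a total amount $d$, and the second term of \eqref{trueup} collects the fraction $\chi$ of it as soon as the lag has expired. The consumer foresees this surcharge. To leading order, her valuation error moves linearly from $(\chi-1)d$ to $\chi d$ during the lag. The tariff can shift this line but cannot change its slope, and the best shift centres it at zero. By \eqref{chi}, pure forecast pricing ($\chi=0$) and full recovery ($\chi=1$) both have a leading term four times the minimum.

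\medskip
\noindent{\bf Numerical illustration.} In the regime of Corollary \ref{cor:cal}(ii), the ratios of losses do not depend on the parameters. Without notice, halving the period divides the loss by $8$. A notice of a quarter of a period multiplies it by $39/16$, and a notice of one period by $15$.

\subsection{Random revision dates}

We now allow all the tariffs of Definition \ref{def:tariff}. Let $\mathcal L(n,\tau,v)$ be the infimum of $L(P)$ over those with $N(P)\le n$, notice $\tau$ and $\|P-P^\circ\|^2\le v$. The proof of the following theorem occupies Appendices \ref{app:low} and \ref{app:up}.

\begin{Theorem}\label{thm:frontier}
Let \eqref{H} hold. There is a constant $C_0$, depending only on the parameters of the model, such that for all $n\ge1$, $\tau\in[0,1]$ and $v\in(0,\infty]$:
\begin{itemize}
\item[(i)] Every tariff with $N(P)\le n$ and notice $\tau$ satisfies
\[
\|P-P^\circ\|^2\ge\frac1{C_0}\Big(\tau+\frac1n\Big),\qquad
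L(P)\ge\frac1{C_0}\Big(\tau^3+\frac\tau{n^2}+\frac1{n^4\|P-P^\circ\|^2}\Big).
\]
\item[(ii)] If $v\ge C_0(\tau+1/n)$, then
\[
\mathcal L(n,\tau,v)\le C_0\Big(\tau^3+\frac\tau{n^2}+\frac1{n^4v}\Big),
\]
even when the infimum is restricted to piecewise constant tariffs.
\end{itemize}
\end{Theorem}

The construction behind (ii) can also be started from a flat rate, such as the asymptotic Pareto price of \cite{ABP}. This gives the next example, also proved in Appendix \ref{app:up}.

\begin{Proposition}\label{prop:flat}
Let \eqref{H} hold, and let $\bar P\in\R$, $n>0$ and $0<\eps\le\min(1,2/n)$. There is a piecewise constant tariff with $N(P)\le n$ and notice $\eps$ such that
\[
\PP(P_t\ne\bar P)\le\frac{n\eps}2\quad\text{for all }t,\qquad L(P)\le C(1+\bar P^2)\,\frac{\eps}{n}.
\]
\end{Proposition}

\noindent{\bf Interpretation and comments.} The term $\tau^3$ is the cost of notice alone. The other two terms can be read as follows. Between two revisions, the tariff accumulates a pricing error of order $n^{-3/2}$. A spike of this total size, at a date that the consumer cannot predict, offsets the error in expectation. If the spike is announced and completed within a time $\eps$, it distorts her decisions only during that time, and $n$ spikes cost about $n\cdot n^{-3}\eps$. The notice requires $\eps\ge\tau$, and the bound on the distortion requires $\eps$ to be at least of order $1/(n^2v)$. Part (i) says that no other design improves on these orders.

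Random dates are thus valuable when the notice is short compared with the time between revisions. For $n$ large, $n\tau\le1$ and $v=\infty$, the loss is of order $n\tau$ times that of the best calendar. If $n\tau\ge1$, the loss is of order $\tau^3$, and additional revisions do not change this order.

Corollary \ref{cor:cal}(i) and Proposition \ref{prop:flat} also reveal a discontinuity. The prices of \cite{ABP} all lose at least a fixed amount, whereas $\mathcal L(n,0,\infty)=0$ for every $n>0$. By Theorem \ref{thm:frontier}(i), this value can be approached at a fixed frequency only if the notice tends to zero and the distortion to infinity.

\section{Conclusions}\label{sec:conclu}

Under \eqref{H}, the asymptotic Pareto efficiency of \cite{ABP} cannot be improved to exact or arbitrarily accurate efficiency with weather-independent prices. For tariffs that react to the weather, we have found the order of the least loss jointly in the frequency, the notice and the distortion, in the range of Theorem \ref{thm:frontier}. The leading constant is identified for deterministic dates and remains open for random dates. Our upper bounds use three features of the model: the tariff rule is a commitment, prices may be negative, and the consumer is averse to the variance of her generation but not to that of her bill. The lower bounds remain valid under any further restriction on prices.

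\appendix
\section{Appendix}

Throughout, $p=P-P^\circ$ and $y=S^*p$, where $P$ is the price under consideration.

\subsection{Proof of Theorem \ref{thm:lag}}\label{app:lag}

Let $\Gamma=\{(s,t):0\le s\le t\le s+d(s)\}$. We have $r(t)\le s$ if $t<s+d(s)$, and $r(t)>s$ if $t>s+d(s)$. Hence, for almost every $t$, the section of $\Gamma$ at $t$ is $[r(t),t]$ up to a null set. For a bounded Borel kernel $g$ we write $[g]_t=\int_0^tg(s,t)\beta_s\,dW_s$, so that
\begin{equation}\label{iso}
\la[g],[g']\ra=\int_0^\infty V(s)\int_s^\infty e^{-\rho t}g(s,t)g'(s,t)\,dt\,ds .
\end{equation}
On $\Gamma$ we have $e^{-\rho t}=e^{-\rho s}(1+O(\delta))$.

\medskip
\noindent\emph{Lower bound.} We construct a control $u$ such that $Su$ is orthogonal to all of $\Pc_r$. Set
\[
k(s,t)=\Big(\frac{d(s)}2-(t-s)\Big)\mathbf 1_\Gamma,\qquad
K(s,t)=\int_s^tk(s,a)\,da=\frac{(t-s)(s+d(s)-t)}2\,\mathbf 1_\Gamma .
\]
Both $\int k^2dt$ and $\int K\,dt$ equal $d(s)^3/12$. By \eqref{iso},
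\begin{equation}\label{kK}
\|[k]\|^2=\frac{\Theta_r}{12}+O(\delta^4),\quad
\la[\mathbf 1_\Gamma],[K]\ra=\frac{\Theta_r}{12}+O(\delta^4),\quad [K]=O(\delta^{5/2}).
\end{equation}
Define
\[
u_t=\Ec_t\int_0^tk(s,t)\Ec_s^{-1}\beta_s\,d\tilde W_s,\qquad
w_t=\Ec_t\int_0^tK(s,t)\Ec_s^{-1}\beta_s\,d\tilde W_s .
\]
For a fixed $t$, It\^o's formula shows that $Y_a=\Ec_a\int_0^ak(s,t)\Ec_s^{-1}\beta_s\,d\tilde W_s$ solves
\[
dY_a=\big(k(a,t)\beta_a+\sigma Y_a\big)dW_a,\qquad a\le t .
\]
For almost every $t$ it vanishes on $[0,r(t)]$, and Gronwall's lemma on $[r(t),t]$ gives $\E[Y_a^2]\le C\,\E\big[[k]_t^2\big]$. As $u_t-[k]_t=\sigma\int_{r(t)}^tY_a\,dW_a$, we get $\|u-[k]\|\le C\sqrt\delta\,\|[k]\|$. The same argument applies to $K$. Thus
\begin{equation}\label{uw}
u=[k]+O(\delta^2),\qquad w=[K]+O(\delta^3),\qquad \E[w_t\,|\,\Gc_{r(t)}]=0 .
\end{equation}
The last identity holds because $w_t$ is a square-integrable integral against $W$ over $[r(t),t]$. Moreover $w=Su$ by the stochastic Fubini theorem, which applies since $k$ is bounded and $\beta/\Ec$ is continuous.

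Let $P\in\Pc_r$. By \eqref{uw}, both $P$ and $P^\circ_{r(\cdot)}$ are orthogonal to $w$. By \eqref{dP} and \eqref{window}, $P^\circ-P^\circ_{r(\cdot)}=[\mathbf 1_\Gamma]+O(\delta)$, where $[\mathbf 1_\Gamma]=O(\sqrt\delta)$. With \eqref{kK} and \eqref{uw} we obtain
\[
\la p,Su\ra=-\frac{\Theta_r}{12}+O(\delta^{7/2}),\qquad
\|u\|^2=\frac{\Theta_r}{12}+O(\delta^{7/2}),\qquad \|Su\|^2=O(\delta^5).
\]
The errors do not depend on $P$. Inequality \eqref{Lc}, applied to $-bu/(2\gamma)$, gives $L(P)\ge b^2\Theta_r/(48\gamma)-C\delta^{7/2}$.

\medskip
\noindent\emph{Loss of $P^\chi$.} Integrals of bounded multiples of $\beta$ against $\tilde W$ are martingales for $\tE$. This follows from the Burkholder--Davis--Gundy inequality, as $\E[\Ec_T(\int_0^T\beta_s^2ds)^{1/2}]<\infty$. With $R_t=\int_{r(t)}^t(\mu_s+\sigma\beta_s)\,ds$, we can therefore write
\[
P^\chi_t-P^\circ_t=\int_0^t\phi(s,t)\beta_s\,d\tilde W_s+p'_t,\qquad p'_t=\tE_{r(t)}[R_t]-R_t,
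\]
where $\phi(s,t)=-\mathbf 1_\Gamma+\chi d(s)\delta^{-2}\mathbf 1_{\{0<t-s-d(s)\le\delta^2\}}$. By \eqref{shift} and \eqref{window}, $p'=O(\delta)$, and so $P^\chi\in\HH$. Since $\tE_t[p'_s]=0$ for $s\ge t+\delta$, \eqref{Sstar} and \eqref{trunc} give $S^*p'=O(\delta^2)$. Hence
\[
y_t=\int_0^t\Phi(s,t)\beta_s\,d\tilde W_s+O(\delta^2),\qquad \Phi(s,t)=\int_t^\infty e^{-\rho(a-t)}\phi(s,a)\,da .
\]
The kernel $\Phi$ is $O(\delta)$ and vanishes for $t>s+2\delta$. By \eqref{window}, replacing $\tilde W$ by $W$ makes an error $O(\delta^2)$.

Let $g(s,t)=\big(\chi d(s)-(s+d(s)-t)\big)\mathbf 1_\Gamma$. For $s\le t$, the difference $\Phi-g$ is $O(\delta^2)$ on $\Gamma$, is $O(\delta)$ when $0<t-s-d(s)\le\delta^2$, and is zero elsewhere. By \eqref{iso}, $y=[g]+O(\delta^2)$ and
\[
\|y\|^2=\Big(\frac13-\chi+\chi^2\Big)\Theta_r+O(\delta^{7/2}).
\]
Finally, $I[g]=[\bar g]$ with $\bar g(s,t)=\int_s^tg(s,a)\,da=O(\delta^2)$, so that $Iy=O(\delta^2)$. Now \eqref{Lb} gives \eqref{chi}, and the choice $\chi=1/2$ completes the proof of \eqref{cubic}. \qed

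\subsection{Proof of Theorem \ref{thm:frontier}(i)}\label{app:low}

We first show that a rigid tariff accumulates pricing errors over short windows. If $y$ is small, these errors must be carried by its martingale part, which we then bound in terms of the distortion and of the notice.

\begin{Lemma}\label{lem:rigid}
There is $\eps_0\in(0,1]$, depending only on the model, such that for all $n\ge1$ and $\tau\in[0,1]$, every tariff with $N(P)\le n$ and notice $\tau$ satisfies
\[
\delta^3\le C\,\Big\|\int_\cdot^{\cdot+\delta}p_s\,ds\Big\|^2\qquad\text{for }0<\delta\le\eps_0\max(\tau,1/n).
\]
\end{Lemma}

\begin{proof}
Choose $\kappa>0$ such that $q=\int_0^\infty\rho e^{-\rho t}\PP(|\beta_t|\ge\kappa)\,dt>0$, and let $\varsigma=(\delta^3/3)^{1/2}$. By \eqref{dP},
\[
\int_t^{t+\delta}(P^\circ_s-P^\circ_t)\,ds=\int_t^{t+\delta}(t+\delta-s)(\mu_s\,ds+\beta_s\,dW_s)=\varsigma\,(\beta_tG_t+R_t).
\]
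Here $G_t=\varsigma^{-1}\int_t^{t+\delta}(t+\delta-s)\,dW_s$ is standard Gaussian and independent of $\Gc_t$. The remainder does not depend on the tariff, and
\[
\|R\|\le C\sqrt\delta\,\|\mu\|+\sup_{0\le a\le\delta}\|\beta_{\cdot+a}-\beta\| .
\]
This tends to zero with $\delta$, by continuity of translations in $L^2$.

If $\delta\le\tau$, let $\Omega_t=\Omega$. Otherwise $\delta\le\eps_0/n$, and we let $\Omega_t$ be the event that $(t,t+\delta]$ contains no revision date. In the second case
\[
\int_0^\infty\rho e^{-\rho t}\PP(\Omega_t^c)\,dt\le\delta e^{\rho\delta}N(P)\le e^\rho\eps_0 .
\]
In both cases there is a finite $\Gc_t$-measurable variable $\zeta_t$ such that $\int_t^{t+\delta}(P_s-P^\circ_t)\,ds=\varsigma\zeta_t$ on $\Omega_t$. In the first case this follows from the notice. In the second, we integrate $P^{(t)}$ in place of $P$, and set $\zeta_t=0$ where that integral is not defined. Thus
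\[
\int_t^{t+\delta}p_s\,ds=\varsigma\,(\zeta_t-\beta_tG_t-R_t)\qquad\text{on }\Omega_t .
\]
The Gaussian density is below $1/2$, so $\PP(|\zeta_t-\beta_tG_t|\ge\kappa/2\,|\,\Gc_t)\ge1/2$ on $\{|\beta_t|\ge\kappa\}$. It follows that
\[
\PP\Big(\Big|\int_t^{t+\delta}p_s\,ds\Big|\ge\frac{\varsigma\kappa}4\Big)\ge\frac12\PP(|\beta_t|\ge\kappa)-\PP\Big(|R_t|>\frac\kappa4\Big)-\PP(\Omega_t^c).
\]
As $\delta\le\eps_0$, the integral of the right side against $\rho e^{-\rho t}dt$ is at least $q/4$ when $\eps_0$ is small enough. The squared norm in the statement is then at least $\varsigma^2\kappa^2q/(64\rho)$.
\end{proof}

\begin{Lemma}\label{lem:news}
For any price, there are $Z\in\HH$ and a martingale $M$, square-integrable on bounded intervals, such that
\begin{equation}\label{bsde}
dy_t=(\rho y_t-p_t-\sigma Z_t)\,dt+dM_t .
\end{equation}
The function $H(a)=\|M_{\cdot+a}-M\|^2$ satisfies, for $0<a\le\delta\le1$,
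\begin{equation}\label{Hbounds}
H(a)\le Ca\|y\|\,\|p\|,\qquad \Big\|\int_\cdot^{\cdot+a}Z_s\,ds\Big\|^2\le aH(a),\qquad H(\delta)\le C\frac\delta aH(a).
\end{equation}
\end{Lemma}

\begin{proof}
Let $f=(1-\Sigma^*)^{-1}p$, so that $\|f\|\le C\|p\|$ and
\[
y_t=(I^*f)_t=\E\Big[\int_t^\infty e^{-\rho(s-t)}f_s\,ds\,\Big|\,\Fc_t\Big].
\]
Then $dy_t=(\rho y_t-f_t)\,dt+dM_t$ for a martingale $M$ as stated. Let $\la M\ra$ be its predictable quadratic variation, and let $\int Z\,dW$ be its Kunita--Watanabe projection on $W$, so that $Z_t^2dt\le d\la M\ra_t$.

Apply It\^o's formula to $e^{-\rho t}y_t^2$ on $[0,T]$ and take expectations. As $y\in\HH$, the terminal term vanishes along a sequence $T\to\infty$, and we get
\begin{equation}\label{energy}
\E\int_0^\infty e^{-\rho t}d\la M\ra_t\le2\la y,f\ra\le C\|y\|\,\|p\| .
\end{equation}
In particular $Z\in\HH$. The same computation for $e^{-\rho t}y_t(\Sigma x)_t$ gives $\la f,\Sigma x\ra=\sigma\la Z,x\ra$ for all $x\in\HH$. Hence $f=p+\Sigma^*f=p+\sigma Z$, which is \eqref{bsde}.

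We have $H(a)=\int_0^\infty e^{-\rho t}\E[\la M\ra_{t+a}-\la M\ra_t]\,dt$. The first bound in \eqref{Hbounds} follows from Fubini's theorem and \eqref{energy}, and the second from the Cauchy--Schwarz inequality. For the third, cover $[t,t+\delta]$ by $\lceil\delta/a\rceil$ consecutive intervals of length $a$. Each contributes at most $e^{\rho\delta}H(a)$.
\end{proof}

We now fix a tariff with $N(P)\le n$ and notice $\tau$. Lemma \ref{lem:rigid}, with the largest allowed window, and \eqref{window} give
\begin{equation}\label{distlow}
\tau+1/n\le C\|p\|^2,
\end{equation}
which is the first assertion. By \eqref{La}, it remains to bound $\|y\|^2$ from below. From now on, $\delta=\eps_0/n$. By \eqref{bsde},
\[
\int_t^{t+\delta}p_s\,ds=y_t-y_{t+\delta}+\int_t^{t+\delta}(\rho y_s-\sigma Z_s)\,ds+M_{t+\delta}-M_t .
\]
Lemma \ref{lem:rigid}, together with \eqref{shift}, \eqref{window} and \eqref{Hbounds}, then yields
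\begin{equation}\label{key}
\delta^3\le C\big(\|y\|^2+H(\delta)\big).
\end{equation}

\noindent\emph{The term $1/(n^4\|p\|^2)$.} By \eqref{key} and \eqref{Hbounds}, either $\delta^3\le C\|y\|^2$ or $\delta^2\le C\|y\|\,\|p\|$. Since $\delta\le C\|p\|^2$ by \eqref{distlow}, both cases give $\delta^4\le C\|y\|^2\|p\|^2$.

\medskip
\noindent\emph{The term $\tau^3$.} Assume $\tau>0$, and let $a=\eps_1\tau$ with $\eps_1\in(0,1]$. The tariff belongs to $\Pc_r$ for $r(t)=(t-a)^+$. Theorem \ref{thm:lag} gives $L(P)\ge b^2\|\beta\|^2a^3/(48\gamma)-Ca^{7/2}$. We fix $\eps_1$, depending only on the model, so small that the second term is at most half of the first and that $\sigma^2\eps_1\le1/4$. Then
\begin{equation}\label{tau3}
\tau^3\le C\|y\|^2 .
\end{equation}

\noindent\emph{The term $\tau/n^2$.} If $a>\delta$, then $\tau/n^2\le C\tau^3$ and \eqref{tau3} suffices. Suppose that $a\le\delta$. By \eqref{bsde},
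\begin{align*}
M_{t+a}-M_t={}&y_{t+a}-\int_t^{t+a}\big(\rho y_s-\sigma Z_s+P^\circ_s-P^\circ_t\big)ds\\
&+\Big\{\int_t^{t+a}(P_s-P^\circ_t)\,ds-y_t\Big\}.
\end{align*}
Because $a\le\tau$, the term in braces is $\Fc_t$-measurable, and hence orthogonal to the left side. The norm of the left side is therefore at most that of the remaining terms. With \eqref{shift}, \eqref{window} and \eqref{Hbounds}, this reads
\[
H(a)^{1/2}\le C\|y\|+\sigma\sqrt a\,H(a)^{1/2}+Ca^{3/2}.
\]
As $H(a)$ is finite and $\sigma\sqrt a\le1/2$, \eqref{tau3} gives $H(a)\le C\|y\|^2$. We insert this in the last bound of \eqref{Hbounds}, and then in \eqref{key}, to get $\delta^3\le C(\delta/a)\|y\|^2$. Thus $\tau/n^2\le C\|y\|^2$. Adding the three bounds ends the proof. \qed

\subsection{Proofs of Theorem \ref{thm:frontier}(ii) and Proposition \ref{prop:flat}}\label{app:up}

For $0<\eps\le4$, let $\Ic_k=[k\eps,(k+1)\eps)$ and $r_k=(k-1)^+\eps$. Define the forecast tariff
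\[
\check P^\eps_t=\frac{\tE_{r_k}\big[\int_{\Ic_k}e^{-\rho s}P^\circ_s\,ds\big]}{\int_{\Ic_k}e^{-\rho s}ds},\qquad t\in\Ic_k .
\]
It is $\F^W$-adapted and has notice $\eps$ and frequency at most $1/\eps$. Set $r(t)=r_k$ on $\Ic_k$. Jensen's inequality and \eqref{shift} give $\|\check P^\eps-P^\circ_{r(\cdot)}\|\le C\|P^\circ-P^\circ_{r(\cdot)}\|$. By \eqref{window},
\begin{equation}\label{forecast}
\|\check P^\eps-P^\circ\|^2\le C\eps .
\end{equation}

\begin{Lemma}\label{lem:lottery}
Let $0<\eps\le4$ and $m\ge1$. Let $P^{base}$ be an $\F^W$-adapted piecewise constant tariff with notice $\eps$. There is a piecewise constant tariff $P$ with notice $\eps$ such that
\begin{gather*}
N(P)\le N(P^{base})+\frac2{m\eps},\qquad \PP(P_t\ne P^{base}_t)\le\frac1m\quad\text{for all }t,\\
\|p\|^2\le Cm\big(\eps+\|P^{base}-P^\circ\|^2\big),\qquad L(P)\le C\eps^2\|p\|^2 .
\end{gather*}
\end{Lemma}

\begin{proof}
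Let $\xi_0=\xi_1=0$. For $k\ge2$, let $\xi_k$ be a $\{0,1\}$-valued function of $W^0_{(k-1)\eps}-W^0_{(k-2)\eps}$ with mean $1/m$. Define
\[
P_t=P^{base}_t+m\,\xi_k\big(\check P^\eps_t-P^{base}_t\big),\qquad t\in\Ic_k .
\]
This price has notice $\eps$. As revision dates we take those of $P^{base}$ and the endpoints of the intervals with $\xi_k=1$. Since $\rho\sum_{k\ge1}e^{-\rho k\eps}\le1/\eps$, the first two bounds hold. By independence, $\|P-P^{base}\|^2\le m\|\check P^\eps-P^{base}\|^2$, and the third bound follows from \eqref{forecast}.

If $0\le t\le(k-2)\eps$, then $\xi_k$ is independent of $\Fc_t\vee\Fc^W_\infty$. Hence $\tE_t[P_s]=\tE_t[\check P^\eps_s]$ for $s\in\Ic_k$, and the definition of $\check P^\eps$ gives
\[
\int_{\Ic_k}e^{-\rho s}\,\tE_t[p_s]\,ds=0 .
\]
For $t\in\Ic_j$, this applies to all $k\ge j+3$. By \eqref{Sstar}, $|y_t|\le\int_t^{t+3\eps}e^{-\rho(s-t)}\tE_t[|p_s|]\,ds$. Thus $\|y\|\le3\eps\|p\|$ by \eqref{trunc}, and \eqref{La} gives the last bound.
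\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:frontier}(ii).} It is enough to treat finite $v$, the case $v=\infty$ following in the limit. Let $\Delta=\tau+3/n\le4$ and let $m\ge1$ be an integer. Apply Lemma \ref{lem:lottery} with $\eps=\Delta/m$ and $P^{base}=\check P^\Delta$. By \eqref{forecast}, there is a constant $C_1$, depending only on the model, such that
\[
N(P)\le\frac3\Delta\le n,\qquad \|p\|^2\le C_1m\Delta,\qquad L(P)\le C\frac{\Delta^3}m .
\]
If $C_0\ge3C_1$, then $v\ge C_1\Delta$, and
\[
m=\Big\lfloor\min\Big(\frac\Delta\tau,\frac v{C_1\Delta}\Big)\Big\rfloor
\]
is at least one (with $\Delta/0=\infty$). For this choice, $\eps\ge\tau$, $\|p\|^2\le v$ and $1/m\le2(\tau/\Delta+C_1\Delta/v)$. Hence
\[
L(P)\le C\Big(\tau\Delta^2+\frac{\Delta^4}v\Big)\le C\Big(\tau^3+\frac\tau{n^2}+\frac{\tau^4}v+\frac1{n^4v}\Big).
\]
As $v\ge C_1\tau$, the term $\tau^4/v$ is at most $\tau^3/C_1$. \qed

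\medskip
\noindent\emph{Proof of Proposition \ref{prop:flat}.} Apply Lemma \ref{lem:lottery} with $P^{base}=\bar P$, which has frequency zero, and $m=2/(n\eps)$. \qed

\end{document}
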